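\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate]{label={(\alph*)}}

\newcommand{\nat}{\mathbb{N}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\target}{\mathcal{T}}
\newcommand{\down}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\infs}{\overline{\infty}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\drop}{\mathrm{drop}}
\newcommand{\sweep}{\mathrm{Sweep}}

\title{Ackermannian Lower Bounds for Well-Quasi-Order Learners in Synthesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
L\"oding, Madhusudan, and Neider proposed well-quasi-orders as a recipe for
convergent counterexample-guided synthesis, and derived from it a learner that
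conjectures maximal consistent boxes in $\ints^n$. We determine how many rounds
this learner can need when the teacher returns one counterexample per round,
with numbers exceeding those in the current hypothesis by at most $c$. Already
for $c=2$, the worst case is not primitive recursive in $n$. For fixed $n\ge3$,
as a function of $c$, it lies exactly at level $n-1$ of the fast-growing
hierarchy for positive and negative examples, and exactly at level $2n-2$ when
implications are allowed. For boxes, the best choice among the maximal
hypotheses lowers the cost to $n^{n+o(n)}$ for fixed $c\ge2$. For
downward-closed subsets of $\nat^n$ ($n\ge4$) with implications, there is no
such remedy: every learner following the recipe, for any well-quasi-order with
finite equivalence classes, has a fixed target on which its cost has level at
least $n-2$.
\end{abstract}

\section{Introduction}

Many algorithms for synthesizing invariants and program expressions consist of
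a learner, who conjectures a solution, and a teacher, who either accepts it or
returns a counterexample. Each round costs a call to a verifier. One therefore
wants to know both that the dialogue ends and how long it can last.

The abstract learning frameworks (ALFs) of L\"oding, Madhusudan, and
Neider~\cite{alf} address the first question with three recipes for
convergence. Two of them, finite hypothesis spaces and Occam learners, come with
an evident bound on the number of rounds. The third, which is the new one
in~\cite{alf}, does not. Here the learner makes finitely many initial queries,
after which the remaining hypotheses are well-quasi-ordered, and from then on it
proposes maximal consistent hypotheses. The main instance is a learner for
hyperrectangles in $\ints^n$, which we call \emph{boxes}: it proposes the empty
box first and a maximal consistent box ever after. It works for positive and
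negative examples, and also with the implication counterexamples of the ICE
model~\cite{ice}.

In this paper we ask how far these convergence theorems can be strengthened to
bounds on the number of rounds. Some restriction on the teacher is necessary,
since one huge negative example lets her delay the learner at will, even on the
line. In an ALF the teacher is a function of the current hypothesis, and we
restrict her accordingly. She returns one counterexample per round, and she has
\emph{slack} $c$ if, in absolute value, its numbers exceed the largest finite
bound in the hypothesis by at most $c$. We measure rounds by the fast-growing
functions $F_k$, where $F_2$ is exponential and $F_3$ is a tower of
exponentials.

\smallskip\noindent\textbf{Maximal boxes:~~}
An obvious way to find a maximal consistent box is to maximize its $2n$ bounds
one after another, in a fixed order. We show that for every such order, a
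teacher of slack $2$ can make the learner spend $F_{n-1}(\lfloor n/2\rfloor)$
rounds on learning the single point $\{0\}$ (Theorem~\ref{thm:lower}). In
dimension five, this exceeds a tower of $2048$ twos. We also prove upper bounds
(Theorem~\ref{thm:upper}) and obtain the exact level of the worst case over all
maximal learners, for fixed $n\ge3$ and growing slack. It is $n-1$ with positive
and negative examples and $2n-2$ with implications. Thus the sample space, which
plays no role in the convergence proof, changes the level by a factor of two.

\smallskip\noindent\textbf{Improving the recipe:~~}
The recipe leaves two things open: which maximal hypothesis to propose, and
which order to use. For boxes, we show that preferring infinite bounds removes
the Ackermannian behavior. This rule needs $2^{O(n)}(cn)^n$ rounds with positive
and negative examples, and $2^{O(n)}(cn)^{n+1}$ with implications. On the other
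hand, every maximal learner can be forced to take $n!\,(c-1)^n$ rounds
(Theorem~\ref{thm:best}), although $O(cn^2)$ rounds suffice for a learner that
knows $c$ and is not bound by the recipe.

For the disjunctive version of the problem, the downward-closed subsets of
$\nat^n$ with $n\ge3$, we prove a lower bound on the recipe itself
(Theorem~\ref{thm:recipe}). Choose any initial queries, any well-quasi-order
with finite equivalence classes, and any rule for breaking ties. Then there is
one target on which ICE teachers of slack $c$ force $\Omega(F_{n-2}(c-O(1)))$
rounds for infinitely many $c$. An Occam learner finds this target in a number
of rounds that is bounded independently of the teacher.

\smallskip
The closest earlier work concerns the length of bad sequences in Dickson's
lemma. McAloon~\cite{mcaloon} and Figueira et al.~\cite{ffss} bound this length
when the size of the $t$-th element is controlled by a function of $t$; for
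linear control, the tight level over $\nat^k$ is $k$~\cite{ffss}. These results
yield an Ackermannian upper bound for maximal boxes, and we borrow both the
decomposition and the lexicographic sequences of~\cite{ffss}. Their lower bounds
do not transfer directly. Our teacher does not choose the hypotheses, and she
cannot use the elapsed time to produce large numbers: a large number is
available to her only while the learner keeps it in the hypothesis. Our
efficient learners use the separation of small from large coordinates due to
Rackoff~\cite{rackoff}, and the idea of treating boxes in order of decreasing
dimension, which underlies the bounds on descending chains
in~\cite{lazic,schuetze}.

In learning theory, boxes over a bounded grid can be learned efficiently from
equivalence queries~\cite{chen}, and so can unions of integer boxes in fixed
dimension if membership queries are added~\cite{markgraf}. Ordinal bounds
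related to Dickson's lemma are known for mind changes in learning polynomial
ideals from positive data~\cite{stephan}. Jha and Seshia~\cite{jha} study how
restrictions on counterexamples affect what can be synthesized, and Feldman et
al.~\cite{feldman} prove exponential lower bounds for inferring propositional
invariants, including in the ICE model. We know of no earlier analysis of the
number of rounds taken by the well-quasi-order recipe.

\section{Learning Frameworks with Bounded Teachers}\label{sec:framework}

We need only the following special case of the definitions in~\cite{alf}.
Hypotheses are subsets of $\ints^n$. There are three kinds of \emph{examples}.
A positive example $y$ \emph{refutes} a hypothesis $H$ if $y\notin H$; a
negative example $x$ refutes $H$ if $x\in H$; and an implication $(x,y)$ refutes
$H$ if $x\in H$ and $y\notin H$. In each case we call $x$ the \emph{premise} and
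$y$ the \emph{conclusion}, when present. A \emph{sample} is a finite set of
examples, and $H$ is \emph{consistent} with it if none of them refutes $H$.

A \emph{target specification} is a nonempty set $\target$ of hypotheses. If
$\target=\{T\}$, we speak of the target $T$. A \emph{teacher} is a function
$\tau$ that accepts the members of $\target$ and maps every other hypothesis $H$
to one example that refutes $H$ (progress) and refutes no member of $\target$
(honesty). A \emph{PN teacher} returns only positive and negative examples,
whereas an \emph{ICE teacher} may also return implications. A \emph{learner}
maps the sample collected so far to the next hypothesis. The number of
\emph{rounds} is the number of examples it receives before a hypothesis is
accepted.

A \emph{box} is a product of $n$ intervals of integers, possibly unbounded or
empty. The norm of a point is its maximum norm, and the norm of an example is
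the largest norm of its points. The norm $\norm H$ of a box is the largest
absolute value of a finite endpoint; the boxes $\emptyset$ and $\ints^n$ have
norm $0$.

\begin{definition}
Let $c\ge1$ be an integer. A teacher $\tau$ has \emph{slack} $c$ if
$\norm{\tau(H)}\le\norm H+c$ for every hypothesis $H$ that she rejects.
\end{definition}

\begin{definition}
A \emph{maximal learner} proposes the empty box on the empty sample, and an
inclusion-maximal consistent box on every other sample that has a consistent
box.
\end{definition}

Every maximal learner converges~\cite[Section~3]{alf}. Its first counterexample
is a positive point of norm at most $c$. Moving this point to the origin changes
all norms by at most $c$, and hence gives a teacher of slack $3c$. This factor
affects none of our upper bounds, and in our lower bounds the point will be the
origin. \emph{We therefore assume that the empty box is answered by the positive
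example $0$.}

\paragraph{Boxes as vectors.}
There are $2n$ \emph{directions} $j\in\{\pm1,\dots,\pm n\}$, with unit vectors
$e_j$, where $e_{-j}=-e_j$. Put $x[j]=\max(0,x\cdot e_j)$. We identify a box
containing the origin with the vector $h\in(\nat\cup\{\infty\})^{2n}$ for which
the box is $\{x\mid x[j]\le h_j\text{ for all }j\}$. Inclusion becomes the
componentwise order.

\begin{remark}\label{rem:widen}
If $h_j\ge m$, then replacing $h_j$ by $\infty$ does not change which examples
of norm at most $m$ refute $h$. So, for a sample of such examples, each
consistent vector lies below one of the finitely many consistent vectors with
entries in $\{0,\dots,m-1,\infty\}$.
\end{remark}

Given a linear order on the directions, the \emph{greedy learner} is the maximal
learner that proposes the lexicographically greatest consistent vector. This
vector exists by Remark~\ref{rem:widen}.

\paragraph{Fast-growing functions.}
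Writing $f^r$ for the $r$-th iterate of $f$, let
\[ F_0(x)=x+1,\qquad F_{k+1}(x)=F_k^{x}(x). \]
Thus $F_1(x)=2x$ and $F_2(x)=x2^x$. For $x\ge1$, the value $F_k(x)$ is monotone
in both $k$ and $x$, and $k\mapsto F_k(k)$ outgrows every primitive recursive
function. The \emph{level} of a function is the least $k$ such that it is
eventually bounded by a fixed iterate of $F_k$. For $k\ge2$, the function $F_k$
eventually exceeds each fixed iterate of $F_{k-1}$. Since $F_{k-1}$ at least
doubles its argument, this remains true if the argument and the value of $F_k$
are divided by constants.

\section{Convergence of maximal learners}\label{sec:maximal}

We first construct teachers that slow down the greedy learner, and then show
that they reach the highest possible level.

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
Let the target be the box $\{0\}\subseteq\ints^n$.
\begin{enumerate}
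\item Let $n\ge2$ and $c\ge2$. For every order of the directions, some PN
teacher of slack $c$ forces the greedy learner to take at least
$F_{n-1}(\lfloor n(c-1)/2\rfloor)$ rounds.
\item Let $n\ge3$ and $c\ge5$. For the order $1,\dots,n-1,-1,\dots,-(n-1),n,-n$,
some ICE teacher of slack $c$ forces the greedy learner to take at least
$F_{2n-2}(\lfloor(c-1)/4\rfloor)$ rounds.
\end{enumerate}
\end{theorem}

The teacher makes $k$ entries of the hypothesis count down lexicographically.
The obstacle is that when one digit decreases, the learner resets the later
digits to $\infty$, and the large numbers they held are lost. We therefore
decrease digits in steps of two. During the intermediate value, the largest
number is kept in a spare entry, from which it is copied into the next digit.

A point constrains only one direction of each axis, so negative examples can
address only one digit per axis. An implication can instead single out a short
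range of values of one digit. If that range is never used again, the earlier
digits need not be mentioned at all, and both directions of an axis can serve as
digits.

\begin{proof}
We prove both parts together, by writing down a sequence of examples and
hypotheses and then verifying that it is a run.

\paragraph{Parameters.}
We select $k+2$ \emph{active} directions $j_1,\dots,j_{k+2}$, listed in the
learner's order. In case~(a), let $k=n-1$, let $j_1,\dots,j_n$ consist of the
earlier direction of each axis, and let $j_{n+1}=-j_n$. Put $s=1$ and
$x_0=\lfloor n(c-1)/2\rfloor$. In case~(b), let $k=2n-2$, so that all directions
are active, and put $s=2$ and $x_0=\lfloor(c-1)/4\rfloor$. In both cases
$x_0\ge1$ and $s+1\le c$. Write $u_i=e_{j_i}$ and $m_0=2sx_0$.

After the positive example $0$, the learner proposes $\ints^n$. In case~(a), the
teacher first goes through the $n-1$ inactive directions, and for the $l$-th
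one, $j$, she returns the negative example $(l(c-1)+1)e_j$. This sets $h_j$ to
$l(c-1)$. In both cases she then returns the negative example $(m_0+1)u_1$. All
these answers respect slack $c$. No later example involves an inactive
direction, so the inactive entries of the learner's hypothesis stay fixed.

From now on we display only the active entries, numbered $1,\dots,k+2$, and
write $\infs$ for a possibly empty block of entries $\infty$. The current
hypothesis is $(m_0,\infs)$.

\paragraph{The examples.}
Let $1\le i\le k$ and $l\in\{i+1,k+2\}$, and let $p=(p_1,\dots,p_{i-1})$ be the
first $i-1$ entries of the current hypothesis, which will be finite. Define
$\cut_i(a',a;l,M)$ to be
\begin{align*}
&\text{the negative example }\textstyle\sum_{r<i}p_ru_r+a'u_i+(M+1)u_l
  &&\text{in case (a)},\\
&\text{the implication }\bigl(a'u_i+(M+1)u_l,\ (a+1)u_i\bigr)
  &&\text{in case (b)}.
\end{align*}
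The unit vectors in each sum lie on distinct axes; in case~(b) this uses
$n\ge3$. Hence the example refutes a vector $g$ exactly if
\begin{equation}\label{eq:refute}
g_i\ge a',\qquad g_l>M,\qquad\text{and}\qquad
\begin{cases}
g_r\ge p_r\text{ for all }r<i&\text{in case (a)},\\
g_i\le a&\text{in case (b)}.
\end{cases}
\end{equation}
The example $\drop_i(a)$ is defined in the same way, with $a'=a$ and without the
term $(M+1)u_l$. For it, the condition $g_l>M$ is omitted
from~\eqref{eq:refute}.

\paragraph{The sequence.}
The following procedure uses one global register $m$, initially $m_0$. A call
$\sweep(i)$ starts at a hypothesis $(p,m,\infs)$, where $p$ has length $i-1$.
Its \emph{entry value} $\bar m$ is the value of $m$ at that moment. We run
$\sweep(1)$.

\begin{center}
\begin{tabular}{r@{\quad}l@{\qquad}l}
\toprule
&$\sweep(i)$&next hypothesis\\
\midrule
1&give $\cut_i(m,m;i+1,m)$&$(p,m,m,\infs)$\\
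 &for $a=\bar m,\ \bar m-2,\ \dots,\ \bar m-\bar m/s+2$:&\\
2&\quad if $i<k$, call $\sweep(i+1)$&$(p,a,w,\infty)$\\
3&\quad $m:=m+s$; give $\cut_i(a-1,a;k+2,m)$&$(p,a,w,m)$\\
4&\quad give $\drop_i(a)$&$(p,a-1,\infs,m)$\\
5&\quad $m:=m+s$; give $\cut_i(a-2,a-1;i+1,m)$&$(p,a-1,m,\infs,m-s)$\\
6&\quad give $\drop_i(a-1)$&$(p,a-2,m,\infs)$\\
\bottomrule
\end{tabular}
\end{center}

Each iteration starts at $(p,a,m,\infs)$, as the recursive call requires, and
the whole call ends at $(p,\bar m-\bar m/s,m,\infs)$. Line~2 gives no example of
its own: $w$ merely names the entries $i+1,\dots,k+1$ of the hypothesis at that
point. One of these entries is the current value of $m$. The sequence of
hypotheses is strictly decreasing in the lexicographic order.

Entry values are multiples of $2s$, and a call with entry value $2sx$ makes $x$
iterations. For $i=k$ it ends with $m=2sF_1(x)$. By downward induction on $i$,
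it ends with $m\ge2sF_{k-i+1}(x)$ in general. In particular, every call at least
doubles $m$. Four examples are given for each increase of $m$ by $2s$, so the
number of examples is at least $4(F_k(x_0)-x_0)\ge F_k(x_0)$.

\paragraph{No example refutes a later hypothesis.}
This is clear for the examples preceding $\sweep(1)$. Consider an example given
in line~1 or lines~3--6 of a call $\sweep(i)$ with prefix $p$ and entry value
$\bar m$. Let $g$ be any hypothesis listed after it.

Suppose first that $g$ begins with $p$. After $\drop_i(a)$, we have $g_i<a$.
After the cut in line~1, $g$ is lexicographically at most
$(p,\bar m,\bar m,\infs)$, so $g_i\ge\bar m$ implies $g_{i+1}\le\bar m$. After
the cut in line~3, the only such $g$ with $g_i\ge a-1$ are those of lines~3--5
of the same iteration, and their last entry is the parameter $M$ of the cut.
After the cut in line~5, $g$ is the hypothesis of line~5 or is lexicographically
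at most that of line~6, so $g_i\ge a-2$ implies $g_{i+1}\le M$. In all cases
\eqref{eq:refute} fails.

Otherwise, the first $i-1$ entries of $g$ are lexicographically smaller than
$p$. In case~(a), this gives $g_r<p_r$ for some $r$, and we are done. In
case~(b), we show that $g_i>\bar m$, which suffices because the call uses only
parameters $a\le\bar m$. The prefix changes when the calling $\sweep(i-1)$
executes line~4. At that moment entry $i$ becomes $\infty$, and from then on
$m>2\bar m$. Entry $i$ can become finite again only in line~1 or~5 of a call
$\sweep(i-1)$, where it receives the current value of $m$. Before it is next
reset to $\infty$, it is lowered by at most one call $\sweep(i)$, which at most
halves it because $s=2$. So $g_i>\bar m$.

\paragraph{The learner follows the sequence.}
Let $h$ and $h'$ be consecutive hypotheses. We check that the examples given up
to $h'$ refute every $g$ with $h'<_{\mathrm{lex}}g\le_{\mathrm{lex}}h$. Below,
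$m$ is the value of the register when $h'$ is listed.
\begin{itemize}
\item Line 1: $g$ begins with $(p,m)$ and $g_{i+1}>m$, so the new cut refutes it.
\item Line 3: $g$ begins with $(p,a,w)$ and $g_{k+2}>m$, so the new cut refutes
it.
\item Line 4: either $g$ begins with $(p,a)$ and is refuted by the drop, or it
begins with $(p,a-1)$, has $g_{k+2}>m$, and is refuted by the cut of line~3.
\item Line 5: $g$ begins with $(p,a-1)$ and has $g_{i+1}>m$ or $g_{k+2}>m-s$. It
is refuted by the cut of line~5 or of line~3, respectively.
\item Line 6: either $g$ begins with $(p,a-1)$ and is refuted by the drop, or it
begins with $(p,a-2)$, has $g_{i+1}>m$, and is refuted by the cut of line~5.
\end{itemize}
By induction, each listed hypothesis is the lexicographically greatest vector
consistent with the examples before it, and it is refuted by the example after
it.

\paragraph{The teacher.}
The listed hypotheses are distinct, so the sequence defines a partial function
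from hypotheses to examples. Every premise is nonzero: this is clear for cuts,
and drops have argument at least $1$. Hence no example refutes $\{0\}$. Apart
from $M+1$, each number in an example exceeds a finite entry of the current
hypothesis $h$ by at most one, and $M\le\norm h+s$. So the norm of the example
is at most $\norm h+c$. Finally, we answer each remaining box $H\ne\{0\}$ by the
positive example $0$ if $0\notin H$, and otherwise by a negative example
$e_j\in H$. This gives a teacher of slack $c$. \qed
\end{proof}

\begin{example}
Take case~(a) with $n=c=2$ and active directions $1,2,-2$. The hypotheses of
$\sweep(1)$ and the negative examples between them are
\begin{align*}
(2,\infty,\infty)&\xrightarrow{(2,3)}(2,2,\infty)\xrightarrow{(1,-4)}(2,2,3)
\xrightarrow{(2,0)}(1,\infty,3)\\
&\xrightarrow{(0,5)}(1,4,3)\xrightarrow{(1,0)}(0,4,\infty).
\end{align*}
Counting down the first entry has doubled the second. For $n=5$ and $c=2$, the
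theorem gives $F_4(2)=F_3(2048)$ rounds.
\end{example}

\subsection{Upper Bounds}

We use the following length bound. It is a variant of
\cite[Proposition~5.2]{ffss} and rests on the same decomposition. We include a
proof because we need the dependence on the slope $b$.

\begin{lemma}\label{lem:length}
Let $k\ge2$ and $q,b\ge1$. Let $z_0,\dots,z_{L-1}\in\nat^k$ be colored with $q$
colors and satisfy $\norm{z_t}<b(t+1)$. If there are no $t<t'$ such that $z_t$
and $z_{t'}$ have the same color and $z_t\le z_{t'}$, then
$L\le F_k^{4q+4}(q+kb)$.
\end{lemma}

\begin{proof}
A \emph{cell} of dimension $d$ is a color together with a subset of $\nat^k$
obtained by fixing $k-d$ coordinates. We maintain a family of cells that covers
the rest of the sequence, starting with $q$ cells of dimension $k$. Step $t$
removes a cell containing $z_t$. It adds all cells obtained from that one by
fixing one more coordinate to a value smaller than the corresponding coordinate
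of $z_t$. The assumption ensures that all later elements remain covered.

Put $y_0=q+kb$, and say that step $t$ happens at time $y=y_0+t$. It adds at most
$kb(t+1)$ cells, so before it there are at most $q+kbt^2<y^3$ cells. Define
$G_0(y)=y+1$ and $G_{d+1}(y)=G_d^{y^3}(y)$. We claim that if the steps at times
$y,\dots,y'-1$ remove only cells of dimension less than $d$, then $y'<G_d(y)$.
For $d=0$ we have $y'=y$. For $d+1$, these steps create no cell of dimension
$d$, so fewer than $y^3$ of them remove one. Those steps separate at most $y^3$
possibly empty stretches, to each of which the claim for $d$ applies. This
proves the claim. In the same way, since at most $q$ steps remove a cell of
dimension $k$, we obtain $y_0+L<G_k^{q+1}(y_0)$.

It remains to show that $G_d(y)\le F_d^4(y)$ for $d,y\ge2$. We have
$F_2^2(y)\ge16^y\ge4y^3$ and $G_1(y)\le y^4$. Hence
$G_2(y)\le y^{4^{y^3}}\le2^{2^{4y^3}}\le F_2^4(y)$, and inductively
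$G_{d+1}(y)\le F_d^{4y^3}(y)\le F_{d+1}(4y^3)\le F_{d+1}^3(y)$. \qed
\end{proof}

Applied to all hypotheses of a run, the lemma would give level $2n$. To obtain
the exact levels, we apply it only to the rounds that make the numbers grow.

\begin{theorem}\label{thm:upper}
Let $n\ge3$. There is a number $r=2^{O(n)}$ such that every maximal learner
takes at most $F_{n-1}^{r}(c)$ rounds with any PN teacher of slack $c$, and at
most $F_{2n-2}^{r}(c)$ rounds with any ICE teacher of slack $c$.
\end{theorem}

\begin{proof}
We consider the rounds after the first. At any point of the run, let $h$ be the
current hypothesis and $\mu$ the largest norm of a premise received so far ($0$
if there is none). Increasing a finite entry $h_j$ by one makes the box
inconsistent, so some premise $x$ has $x[j]=h_j+1$. Hence $\norm h\le\mu$.

Call a round \emph{outgoing} if its answer has a premise $x$ with
$\norm x>\norm h$. As $x$ lies in $h$, there is then a direction $j$ with
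$x[j]>0$ and $h_j=\infty$. Let $\rho$ be the largest norm of the hypothesis of
an earlier outgoing round ($0$ if there is none). Only outgoing rounds increase
$\mu$, and so
\[ \norm h\le\mu\le\rho+c. \]
A \emph{record} is an outgoing round with $\norm h>\rho$. Only records increase
$\rho$, each by at most $c$. Thus record number $t=0,1,\dots$ has a hypothesis
of norm at most $c(t+1)$ and a premise of norm at most $c(t+2)<3c(t+1)$. If
there are $R$ records, all hypotheses have norm at most $c(R+1)$. No hypothesis
is repeated, so there are at most $1+(c(R+1)+2)^{2n}$ rounds in total.

For a PN teacher, color a record by a direction $j$ as above and a closed
orthant containing its premise $x$. Let $z\in\nat^{n-1}$ list the absolute
values of the coordinates of $x$ off the axis of $j$. Suppose that a later
record of the same color has $z'\ge z$. Its hypothesis contains its own premise
and the origin, and is unbounded in direction $j$. It therefore contains the
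negative example $x$, which is impossible.

For an ICE teacher, color a record by the nonempty set of directions in which
$h$ is infinite, together with a direction $i$ such that $h_i=\norm h$. Let
$z\in\nat^{2n-2}$ list the remaining entries of $h$, padded with zeros. Suppose
that a later record of the same color, with hypothesis $h'$, has $z'\ge z$.
Since it is a record, $h'_i>h_i$, and so $h'$ strictly contains $h$. But $h'$ is
consistent with the sample for which $h$ was maximal, a contradiction.

In both cases Lemma~\ref{lem:length} bounds $R$, with $q\le2n4^n$, $b=3c$, and
$k=n-1$ or $k=2n-2$, respectively. As $k\ge2$, the argument $q+kb$ and the
passage from $R$ to the number of rounds are absorbed by $O(n)$ further
applications of $F_k$. \qed
\end{proof}

\begin{corollary}
Fix $n\ge3$. As a function of the slack, the largest number of rounds that a
maximal learner can take has level exactly $n-1$ for PN teachers, and level
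exactly $2n-2$ for ICE teachers.
\end{corollary}

\section{Improving the Recipe}\label{sec:improve}

Theorem~\ref{thm:lower} concerns one way of choosing among maximal boxes. We now
consider the best such choice, and then turn to a hypothesis space in which
neither this choice nor the choice of the order helps.

\subsection{Choosing among Maximal Boxes}

\begin{theorem}\label{thm:best}
\begin{enumerate}
\item There is a maximal learner that takes at most $2^{O(n)}(cn)^n$ rounds with
any PN teacher of slack $c$, and at most $2^{O(n)}(cn)^{n+1}$ rounds with any
ICE teacher of slack $c$.
\item For $c\ge2$, there is a PN teacher of slack $c$ for the target $\{0\}$
with which every maximal learner takes at least $n!\,(c-1)^n$ rounds.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Among the consistent vectors with the fewest finite entries, the learner
proposes a maximal one. It exists by Remark~\ref{rem:widen} and is maximal among
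all consistent vectors. The number $f$ of finite entries never decreases during
a run.

We show by induction on $f$ that a proposed vector $h$ with $f$ finite entries
has norm at most $fc$. This is clear for $f=0$. For $f>0$, let $S$ be the sample
on which the learner first proposes a vector with $f$ finite entries. By
induction, its examples have norm at most $fc$. If $h$ had a finite entry
greater than $fc$, replacing that entry by $\infty$ would preserve consistency
with $S$. This would give a vector with fewer than $f$ finite entries that is
consistent with $S$, contrary to the learner's rule.

Hence all hypotheses have norm less than $B=(2n+1)c$, and all examples have norm
at most $B$. There are at most $(2B+1)^n$ negative examples. To each other
answer, with premise $x$ and conclusion $y$, assign a triple $(x,j,h_j)$ such
that $y[j]>h_j$; for a positive example take $x=0$. No triple occurs twice,
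because a later hypothesis that contains $x$ also contains $y$. So after the
first round there are at most $2nB$ positive examples and at most $2nB(2B+1)^n$
implications.

(b) The teacher answers a box that misses the origin by the positive example
$0$, and any other box that contains some $-e_i$, $1\le i\le n$, by the negative
example $-e_i$. Each remaining box has the form $[0,h]\subseteq\nat^n$, with
$h\in(\nat\cup\{\infty\})^n$. Let $J$ be the set of its infinite entries, and
$1_J$ the indicator vector of $J$. If $J\ne\emptyset$, she returns the
\emph{diagonal} negative example $(\norm h+c)1_J$. If $J=\emptyset$ and
$h\ne0$, she returns the \emph{corner} $h$ as a negative example.

We claim that every diagonal example $M1_J$ given to a maximal learner satisfies
\begin{equation}\label{eq:diagonal}
M>(n-|J|+1)(c-1).
\end{equation}
We use induction along the run. If $|J|=n$, then $M=c$. Otherwise, let $[0,h]$
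be the hypothesis being answered, and let $h_i$ be its largest finite entry. By
maximality, $[0,h+e_i]$ contains a negative example of the sample. Let $x$ be
the earliest one. It is not a corner: if it were, then $[0,x]$ would have been
maximal when proposed, so for $l\in J$ the box $[0,x+e_l]\subseteq[0,h+e_i]$
would contain an earlier negative example. Thus $x=M'1_{J'}$ is diagonal. As
$x\notin[0,h]$, we have $M'=h_i+1$, and the choice of $i$ gives
$J'\subseteq J\cup\{i\}$. By induction, $M'>(n-|J|)(c-1)$. Since $M=M'+c-1$,
this proves~\eqref{eq:diagonal}.

Let $Z$ be the set of points $z$ such that, for some permutation $\pi$ of
$\{1,\dots,n\}$, we have $(\pi(i)-1)(c-1)<z_i\le\pi(i)(c-1)$ for all $i$. Then
$|Z|=n!\,(c-1)^n$. For $z\in Z$ and $J\ne\emptyset$, some $i\in J$ has
$z_i\le(n-|J|+1)(c-1)$, so $[0,z]$ contains no diagonal example. Yet $[0,z]$
must be refuted before $\{0\}$ becomes maximal. The first example to refute it
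is therefore a corner $h\le z$. At that moment $[0,h]$ is maximal and $[0,z]$ is
consistent, so $h=z$. Hence every point of $Z$ costs a round. \qed
\end{proof}

For fixed $c\ge2$, the best maximal learner thus needs $n^{n+o(n)}$ rounds in
the worst case, with either kind of teacher. This cost is due to the recipe, as
the following use of widening~\cite{cousot} shows. The learner depends on $c$
and need not be consistent.

\begin{proposition}\label{prop:widen}
For every $c\ge1$, there is a learner for boxes that takes $O(cn^2)$ rounds with
any ICE teacher of slack $c$.
\end{proposition}

\begin{proof}
The learner begins with the empty box. Afterwards the consistent boxes contain
the origin and are closed under intersection, so there is a least one, $g$. Let
$\theta\in\nat$ be least such that no entry of $g$ lies in $(\theta,\theta+c]$.
Then $\theta\le2nc$. The learner proposes the box $h$ obtained from $g$ by
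replacing all entries above $\theta$ by $\infty$.

The answer has norm at most $\theta+c$, so it also refutes $g$, by
Remark~\ref{rem:widen}. It is not negative, because $g$ is contained in every
target. Hence its conclusion $y$ belongs to the next least consistent box. Since
$y\notin h$, we have $y[j]>g_j$ for some $j$ with $g_j\le\theta$. The entries of
$g$ never decrease, so this can happen at most $2n(2nc+1)$ times. \qed
\end{proof}

\subsection{Choosing the Well-Quasi-Order}

We now allow every instance of the recipe in \cite[Theorem~3]{alf}.

\begin{definition}
A \emph{wqo learner} has a finite set of hypotheses, its \emph{initial queries}.
As long as one of them is consistent with the sample, it proposes such a query.
On the first sample $S$ that refutes them all, it fixes a well-quasi-order
$\preceq$ with finite equivalence classes on the hypotheses consistent with $S$.
From then on it always proposes a $\preceq$-maximal consistent hypothesis. Its
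choices may be any function of the history of the run.
\end{definition}

Some condition on the equivalence classes is implicit in~\cite{alf}: if all
hypotheses were declared equivalent, every consistent learner would qualify,
convergent or not. Finite classes suffice for convergence. Indeed, an infinite
run would contain an infinite $\preceq$-increasing sequence of distinct
hypotheses, and by maximality these would all be equivalent.

Let $\down_n$ be the space of downward-closed subsets of $\nat^n$. These are the
finite unions of boxes $[0,h]$ with $h\in(\nat\cup\{\infty\})^n$, and they are
the invariants used for coverability in Petri nets. For $H\in\down_n$, let
$\norm H$ be the least $m$ such that $H$ is a union of such boxes of norm at
most $m$.

\begin{remark}\label{rem:truncate}
If $m>\norm H$, then truncating all coordinates of a point at $m$ does not
affect its membership in $H$. In particular, the minimal points of
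$\nat^n\setminus H$ have norm at most $\norm H+1$.
\end{remark}

Inclusion is a well-quasi-order on $\down_n$ by Higman's lemma~\cite{higman},
and consistent sets are closed under union. So proposing the greatest consistent
set is a wqo learner without initial queries. On the other hand, there are only
finitely many sets of each norm. The Occam learner that proposes a consistent
set of least norm therefore finds a target $T$ within
$|\{H\in\down_n\mid\norm H\le\norm T\}|$ rounds, whatever the teacher does.

\begin{theorem}\label{thm:recipe}
Let $n\ge3$, and consider $\down_n$ with ICE teachers.
\begin{enumerate}
\item For every wqo learner there are a target $T\in\down_n$ and constants $b,r$
such that, for infinitely many $c$, some teacher of slack $c$ for $T$ forces at
least $F_{n-2}(c-b)/r$ rounds. If the learner has no initial queries, the same
holds with $F_{n-1}$ in place of $F_{n-2}$.
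\item For the learner that proposes the greatest consistent set, the worst-case
number of rounds has level at most $n-1$ as a function of the slack.
\end{enumerate}
\end{theorem}

The proof of (a) uses the fact that a well-quasi-order with finite classes has
only finitely many minimal elements. One of them lies below a fixed fraction of
any long family of hypotheses, and the learner cannot propose it until that
fraction has been refuted. We construct a family that a teacher of small slack
can refute one member at a time, whichever hypotheses she is shown.

\begin{proof}
(a) Let $q\ge1$ exceed the norms of the initial queries, and put
$U=\{x\in\nat^n\mid x_n\le q\}$. As $\norm U=q$, the set $U$ is not an initial
query. For each initial query, fix a positive or negative example that refutes
it but not $U$, and let $E$ be the set of these examples. Our teachers will all
give these answers, so the learner always arrives at the same order $\preceq$.

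Let $\W$ consist of the hypotheses $H$ that are consistent with $E$ and satisfy
$\{x\mid x_n<q\}\subseteq H\subseteq U$. The set $\B$ of $\preceq$-minimal
elements of $\W$ is finite and nonempty, and every other member of $\W$ is
strictly above a member of $\B$. Let $b$ exceed $q$ and the norms of all members
of $\B$ and $E$. Fix $c>b$.

\paragraph{A long chain.}
Put $k=n-2$ and $w=c-b$. Let $v_0=(w,\dots,w)\in\nat^k$. If $v_l\ne0$, obtain
$v_{l+1}$ by decrementing the last nonzero entry of $v_l$ and setting all later
entries to $w+l+1$. This lexicographically decreasing sequence ends with some
$v_{L-1}=0$, and $\norm{v_l}\le w+l$.

If the last $d$ entries of $v_l$ equal $w+l$, then the next index $l'$ at which
they are all zero satisfies $w+l'\ge F_d(w+l)$. This is immediate for $d=1$. For
$d+1$, it follows by applying the statement for $d$ once for each of the $w+l$
decrements of the first of these entries. Thus $w+L-1\ge F_k(w)$, and so
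$L\ge F_k(w)/2$. Define
\begin{align*}
x_l&=\bigl(v_l+(b,\dots,b),\ c+l,\ q\bigr)&&(0\le l<L),\\
H_l&=\{x\in U\mid x\not\ge x_i\text{ for all }i<l\}&&(0\le l\le L).
\end{align*}
Then $\norm{x_l}=c+l$, and $x_i\not\le x_l$ for $i<l$. Consequently $x_i\in H_l$
if and only if $i\ge l$, and for $l\ge1$ the point $x_{l-1}$ is minimal outside
$H_l$.

The points of $U\setminus H_L$ have last coordinate $q$ and all other
coordinates at least $b$. So every $H_l$ belongs to $\W$. By
Remark~\ref{rem:truncate}, a set $T\in\B$ that contains one such point equals
$U$. Hence each $T\in\B$ satisfies
\begin{equation}\label{eq:chain}
T=U=H_0\qquad\text{or}\qquad T\subseteq H_L.
\end{equation}
The same remark gives $\norm{H_l}\ge c-1\ge b$ for $l\ge1$, so that
$H_l\notin\B$. We can therefore choose $T\in\B$ that is strictly below at least
$L/|\B|$ of the sets $H_1,\dots,H_L$ with respect to $\preceq$.
By~\eqref{eq:chain}, the sets $T,H_0,\dots,H_L$ form a chain under inclusion.

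\paragraph{The teacher.}
We define a teacher of slack $c$ for $T$, each of whose answers refutes at most
one of $H_1,\dots,H_L$. Initial queries receive their answers from $E$, which
have norm less than $c$ and refute no member of $\W$. Let $H\ne T$ be any other
hypothesis, and let $Q=\{x\in\nat^n\mid\norm x\le\norm H+c\}$. We must find an
answer whose points lie in $Q$. Call the intersection of a set with $Q$ its
\emph{trace}. By Remark~\ref{rem:truncate}, $H$ and $T$ have different traces.
Let $C_0\subsetneq\dots\subsetneq C_t$ be the traces of the members of the
chain.

Suppose first that $H\cap Q$ is none of the $C_i$. If $C_0\not\subseteq H$,
return a positive example from $C_0\setminus H$. Otherwise, if
$H\cap Q\not\subseteq C_t$, return a negative example from
$(H\cap Q)\setminus C_t$. In the remaining case, let $i$ be largest with
$C_i\subseteq H$. Then $i<t$, and we return an implication $(x,y)$ with
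$x\in(H\cap Q)\setminus C_i$ and $y\in C_{i+1}\setminus H$. Each of these
answers refutes $H$ and no member of the chain.

Otherwise, let $l$ be least such that $H$ and $H_l$ have the same trace. If
$l=0$, then $T\ne U$, so $x_0\notin T$. We return the negative example
$x_0\in Q$, which refutes none of $H_1,\dots,H_L$. If $l\ge1$, then
$H_{l-1}\setminus H_l$ meets $Q$. Since $Q$ is downward closed, it contains
$x_{l-1}$, and this point is minimal outside $H$ as well. Therefore
$\norm{x_{l-1}}\le\norm H+1$. There are three cases.
\begin{itemize}
\item If $l<L$, then $\norm{x_l}\le\norm H+2$, so $x_l\in Q$. Return the
implication $(x_l,x_{l-1})$. By~\eqref{eq:chain}, $T$ contains both points or
neither.
\item If $l=L$ and $T=U$, return the positive example $x_{L-1}$.
\item If $l=L$ and $T\subseteq H_L$, there is a point $x\in(H\cap Q)\setminus T$
because the traces differ. Return the implication $(x,x_{L-1})$.
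\end{itemize}
In each case the answer refutes $H$, does not refute $T$, and refutes only $H_l$
among $H_1,\dots,H_L$.

The target $T$ is consistent with $E$, so it is not an initial query. The
learner can therefore propose it only after all hypotheses strictly above it
have been refuted. This takes at least $L/|\B|\ge F_k(c-b)/(2|\B|)$ rounds. The
set $\B$ is finite and does not depend on $c$, so one $T$ serves for infinitely
many $c$.

If there are no initial queries, take $U=\nat^n$, $\W=\down_n$, and $k=n-1$, and
omit the last coordinate $q$ from the points $x_l$. The rest of the argument is
the same.

(b) The greatest consistent set contains every target, so it never receives a
positive example. The premise of an answer belongs to no set that is consistent
afterwards. By induction, each hypothesis is therefore the set of points that
are above none of the earlier premises, and its norm is at most the largest norm
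$\mu$ of these premises (initially $\mu=0$).

Consider the premises that increase $\mu$. Number $t=0,1,\dots$ among them has
norm at most $c(t+1)$. Color each by the position of a largest coordinate, and
delete that coordinate. The deleted coordinates increase, and no premise is
above an earlier one. So Lemma~\ref{lem:length} applies with $k=n-1$, $q=n$, and
$b=2c$, and the number $R$ of these premises has level at most $n-1$. All
premises are distinct and have norm at most $cR$, so there are at most
$(cR+1)^n$ rounds. \qed
\end{proof}

\section{Variations and Limitations}

\subsection{Other Teachers}
The lower bounds hold for every larger class of teachers, such as those that
return several examples at once, or examples of size polynomial in that of the
hypothesis. The exact levels are proved for one example per round and additive
slack, and we do not claim them for other models.

Slack $2$ is the least for which Ackermannian behavior of maximal learners is
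possible. To see this, take slack $1$ and work in the original coordinates. The
first positive example has norm at most $1$. Every finite upper bound of a later
hypothesis is at least a coordinate of that point, and is one less than a
coordinate of some premise. The symmetric statement holds for lower bounds. By
induction, all hypotheses have norm at most $1$, so there are at most $16^n+1$
rounds.

\subsection{Limitations}
Our teachers are adversarial, and we make no claim about the counterexamples
that a particular constraint solver returns. Theorem~\ref{thm:lower}(b) is
proved for one order of the directions. Theorem~\ref{thm:recipe}(a) uses
implications, and its target and constants depend on the learner. Such a
dependence of the target is necessary, since any fixed target can be made an
initial query. We do not know whether the theorem holds for PN teachers, or
whether initial queries can in fact lower the level from $n-1$ to $n-2$.

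\section{Conclusions}

The convergence theorem for maximal boxes cannot be supplemented by a primitive
recursive bound in the dimension, even for a one-point target and a teacher
whose numbers exceed the learner's by at most two. For teachers of bounded slack
and $n\ge3$, we have located the worst case exactly in the fast-growing
hierarchy, where implications double its level. For boxes, preferring infinite
bounds reduces the cost to factorial order for fixed slack, and no maximal
learner does substantially better. For downward-closed sets with implications,
the level grows with the dimension for every wqo learner. In that setting, a
learner with a feasible worst-case bound for each target has to leave the
recipe, as Occam learners do.

\begin{thebibliography}{99}

\bibitem{chen}
Chen, Z., Maass, W.: On-line learning of rectangles and unions of rectangles.
Machine Learning 17 (1994)

\bibitem{cousot}
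Cousot, P., Cousot, R.: Abstract interpretation: a unified lattice model for
static analysis of programs by construction or approximation of fixpoints.
In: POPL (1977)

\bibitem{feldman}
Feldman, Y.M.Y., Immerman, N., Sagiv, M., Shoham, S.: Complexity and information
in invariant inference. In: POPL (2020). arXiv:1910.12256

\bibitem{ffss}
Figueira, D., Figueira, S., Schmitz, S., Schnoebelen, Ph.: Ackermannian and
primitive-recursive bounds with Dickson's lemma. In: LICS, pp. 269--278 (2011).
arXiv:1007.2989

\bibitem{ice}
Garg, P., L\"oding, C., Madhusudan, P., Neider, D.: ICE: a robust framework for
learning invariants. In: CAV (2014)

\bibitem{higman}
Higman, G.: Ordering by divisibility in abstract algebras. Proc. London Math.
Soc. (3) 2, 326--336 (1952)

\bibitem{jha}
Jha, S., Seshia, S.A.: A theory of formal synthesis via inductive learning.
Acta Informatica 54 (2017). arXiv:1505.03953

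\bibitem{lazic}
Lazi\'c, R., Schmitz, S.: The ideal view on Rackoff's coverability technique.
Information and Computation 277 (2021)

\bibitem{alf}
L\"oding, C., Madhusudan, P., Neider, D.: Abstract learning frameworks for
synthesis. In: TACAS (2016). arXiv:1507.05612

\bibitem{markgraf}
Markgraf, O., Stan, D., Lin, A.W.: Learning union of integer hypercubes with
queries. In: CAV (2021). arXiv:2105.13071

\bibitem{mcaloon}
McAloon, K.: Petri nets and large finite sets. Theoretical Computer Science 32
(1984)

\bibitem{rackoff}
Rackoff, C.: The covering and boundedness problems for vector addition systems.
Theoretical Computer Science 6, 223--231 (1978)

\bibitem{schuetze}
Schmitz, S., Sch\"utze, L.: On the length of strongly monotone descending chains
over $\nat^d$. In: ICALP (2024). arXiv:2310.02847

\bibitem{stephan}
Stephan, F., Ventsov, Y.: Learning algebraic structures from text. Theoretical
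Computer Science 268 (2001)

\end{thebibliography}
\end{document}
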